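# Expected Cluster Counts and Completely Random Imitations of the Pitman–Yor Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broderick, Mackey, Paisley and Jordan showed that a model built on a completely random measure (CRM) can reproduce, to leading order, the expected cluster counts of the Pitman–Yor process PYP$(\alpha,\theta)$. We ask how far this agreement can be taken when $0<\alpha<1$ and $\theta>0$. We construct a homogeneous CRM whose normalization has *exactly* the Pitman–Yor expected number of clusters of every size, at every sample size. The construction works for all $\theta>0$ when $\alpha$ exceeds a non-explicit absolute constant $\alpha_0<1$, and for all sufficiently small $\theta>0$ when $\alpha>1/2$. We then prove three limitations, valid for all $\alpha\in(0,1)$, all $\theta>0$, and CRMs having only an ordinary component. No normalized CRM matches both the means and the covariances of the counts at all sample sizes. None matches the law of the number of clusters at all sample sizes. Finally, if a CRM count model, such as the beta-negative binomial process, is conditioned to have $N$ observations, then the smallest possible total variation distance to the Pitman–Yor partition is $1-\Theta(N^{-\alpha/2}\sqrt{\log N})$.

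## 1 Introduction

A prior for clustering is commonly assessed by the number of clusters that it expects in a sample, and by the way those clusters are spread over sizes. In text and species data these counts often follow power laws, and the standard prior with this behavior is the *Pitman–Yor process* (PYP) (Pitman and Yor, 1997). Priors built from *completely random measures* (CRMs) (Kingman, 1967) have a different attraction. Their masses on disjoint sets are independent, which makes them convenient building blocks. The Dirichlet process and the normalized stable process, the cases $\alpha=0$ and $\theta=0$ of the PYP, belong to both families. The other Pitman–Yor processes do not.

Broderick et al. (2015, Section 5) point out this lack of an underlying CRM and offer a substitute, the three-parameter beta-negative binomial process (3BNBP). Their Table 1 compares the two models through the expected number of clusters and the expected number of clusters of each fixed size $j$. Up to a common constant factor, these quantities have the same leading terms as the expected sample size grows. It is natural to wonder whether the agreement must stop there.

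Our main result is that, over a two-dimensional range of parameters, it need not. A single Lévy measure gives the Pitman–Yor expected counts with no error, for every sample size $N$ and every $j\le N$. Equivalently, the size-biased weight of its normalization has the $\mathrm{Beta}(1-\alpha,\theta+\alpha)$ distribution. To our knowledge, the gamma and stable processes were the only homogeneous CRMs known to yield a beta distribution in this way. Our remaining results show that the agreement cannot be extended to second moments or to the law of the number of clusters. We also find the exact order of the best approximation available to a model that, like the 3BNBP, generates its own sample size.

Section 2 expresses expected counts in terms of the Lévy measure. Section 3 presents the example and Section 4 the limitations. We conclude in Section 5, and the proofs appear in the appendices.

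## 2 Completely Random Measures and Cluster Counts

### 2.1 Expected counts

Draw $N$ observations from a random discrete distribution with infinitely many positive weights $(P_k)$, and group equal observations into clusters. Let $K(N)$ be the number of clusters and $K_j(N)$ the number of size $j$. Write $\Phi(N)$ and $\Phi_j(N)$ for their expectations.

The *odds intensity* $\beta$ is the mean measure of the points $P_k/(1-P_k)$. We have
$$\Phi_j(N)=\binom Nj\int_0^\infty \frac{y^j}{(1+y)^N}\,\beta(dy),\qquad\text{and in particular}\qquad \int_0^\infty\frac{y}{1+y}\,\beta(dy)=1. \tag{1}$$
Conversely, the numbers $\Phi_N(N)$ are the moments of the law of a size-biased weight, known as the *structural distribution*, and so they determine $\beta$. Two models therefore share all expected counts if and only if they share $\beta$.

### 2.2 Normalized completely random measures

By an *ordinary CRM* we mean a CRM with no fixed atoms, no deterministic component, infinitely many atoms, and finite total mass. Its weights $(x_k)$ form a Poisson process on $(0,\infty)$ whose intensity $\rho$, the Lévy measure, is infinite and integrates $\min(1,x)$. Every such $\rho$ belongs to a homogeneous CRM. We write
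$$T=\sum_k x_k,\qquad \psi(u)=\int(1-e^{-ux})\,\rho(dx),\qquad \bar\rho(x)=\rho(x,\infty),$$
and define $\bar\beta$ like $\bar\rho$. Normalization gives $P_k=x_k/T$. By the Mecke formula,
$$\int f\,d\beta=\mathbb E\int f(x/T)\,\rho(dx),\qquad\text{so that}\qquad \bar\beta(y)=\mathbb E\,\bar\rho(yT). \tag{2}$$

Throughout, $\mathbf e$ is a standard exponential variable, independent of everything else. Since $\mathbb P(\mathbf e/T>u)=e^{-\psi(u)}$,
$$\mathbf e/T\overset{d}{=}\psi^{-1}(\mathbf e). \tag{3}$$

### 2.3 Pitman–Yor process

Let $0<\alpha<1$ and $\theta>0$. The following facts can be found in Pitman (2006, Chapters 3 and 4).

The structural distribution of PYP$(\alpha,\theta)$ is $\mathrm{Beta}(1-\alpha,\theta+\alpha)$. Equivalently,
$$\beta(dy)=C_{\alpha,\theta}\,y^{-1-\alpha}(1+y)^{-\theta}\,dy,\qquad C_{\alpha,\theta}=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}. \tag{4}$$

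Let $f_\alpha$ be the stable density with Laplace transform $e^{-u^\alpha}$, and set
$$\mu(s)=\int_0^\infty t^{-s}f_\alpha(t)\,dt=\frac{\Gamma(1+s/\alpha)}{\Gamma(1+s)}.$$
Then $K(N)/N^\alpha\to S_{\alpha,\theta}$ almost surely, where $S_{\alpha,\theta}^{-1/\alpha}$ has density $t^{-\theta}f_\alpha(t)/\mu(\theta)$.

Finally, let $\mathbf k=(k_j)$ satisfy $\sum_j jk_j=N$, and put $k=\sum_jk_j$. The probability that $K_j(N)=k_j$ for all $j$ is
$$P_N(\mathbf k)=v_{N,k}\;k!\prod_j\frac{w_j^{k_j}}{k_j!},\qquad v_{N,k}=\frac{N!\,\Gamma(\theta+1)\,\Gamma(\theta/\alpha+k)}{\alpha\,\Gamma(\theta+N)\,\Gamma(\theta/\alpha+1)\,k!}\asymp N^{1-\theta}k^{\theta/\alpha-1}. \tag{5}$$
Here $w_j=\alpha\Gamma(j-\alpha)/(\Gamma(1-\alpha)\,j!)\asymp j^{-1-\alpha}$ is the probability distribution with generating function $1-(1-z)^\alpha$.

## 3 Matching the Expected Counts

Matching the PYP means solving (2) for $\rho$ when $\beta$ is given by (4). This is a multiplicative deconvolution with two difficulties. The solution must be nonnegative, and the kernel, which is the law of $T$, depends on the solution.

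We treat a wider class of targets. For a random variable $V$ with values in $[0,\infty)$, define
$$\beta_{\alpha,V}(dy)=C\,y^{-1-\alpha}\,\mathbb E[e^{-yV}]\,dy, \tag{6}$$
where $C$ is fixed by the normalization in (1). The choice $V\sim\mathrm{Gamma}(\theta,1)$ gives (4).

**Theorem 1.**
**Summary:** When the discount is close to one, every target of the form (6) comes from a CRM. For any discount above one half, so does the Pitman–Yor target with small positive concentration.
**Detailed:** There is an absolute constant $\alpha_0\in(1/2,1)$, and for each $\alpha\in(1/2,1)$ there is $\theta_0(\alpha)>0$, with the following property. Suppose that either

- (a) $\alpha_0\le\alpha<1$ and $V$ is arbitrary, or
- (b) $1/2<\alpha<1$ and $V\sim\mathrm{Gamma}(\theta,1)$ with $0<\theta\le\theta_0(\alpha)$.

Then there are a constant $c>0$ and a positive random variable $R$, independent of $V$, such that the normalized CRM with Lévy measure
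$$\rho(dx)=c\,x^{-1-\alpha}\,\mathbb P(R>xV)\,dx$$
has odds intensity $\beta_{\alpha,V}$.

Together with (1) and (4), this gives our example.

**Corollary 2.**
**Summary:** In the range of Theorem 1, a normalized CRM has exactly the expected counts of the PYP.
**Detailed:** Suppose that $\alpha_0\le\alpha<1$ and $\theta>0$, or that $1/2<\alpha<1$ and $0<\theta\le\theta_0(\alpha)$. There is a homogeneous ordinary CRM whose normalization satisfies, for all $1\le j\le N$,
$$\Phi_j(N)=\binom Nj\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}\,\frac{\Gamma(j-\alpha)\,\Gamma(N-j+\theta+\alpha)}{\Gamma(N+\theta)}.$$
These are the values for PYP$(\alpha,\theta)$. In particular, the two models have the same $\Phi(N)$ for every $N$.

Part (a) of the theorem also covers a PYP whose concentration $\theta>0$ has a prior with finite mean, since the resulting mixture of the measures (4) is again of the form (6).

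The example extends another construction of Broderick et al. (2015, Appendix A). They obtain the beta process from the gamma process by replacing each weight $x_k$ with $x_k/(x_k+\tau_k)$, for independent gamma variables $\tau_k$. When the mass parameter is one, the $\tau_k$ are distributed as the total mass of the gamma process. Apply the same rule to the CRM of Corollary 2, with the $\tau_k$ independent copies of its own total mass. By (2) and the marking theorem, the result is the three-parameter beta process with mass one.

The restriction on the discount in part (a) cannot be dropped.

**Proposition 3.** If $0<\alpha<1/2$ and $V=1$, then no normalized ordinary CRM has odds intensity $\beta_{\alpha,V}$.

The proofs are in Appendix A. The idea behind Theorem 1 is that when $\psi$ is locally close to a multiple of $u^\alpha$, the reciprocal of the suitably biased total mass is a multiplicative factor of the exponential law. The complementary factor $R$ gives a nonnegative solution of the deconvolution. That solution again has an exponent locally close to a multiple of $u^\alpha$, and a fixed point theorem closes the loop.

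**Comparison with earlier work.** The PYP is a mixture of normalized generalized gamma processes (Pitman and Yor, 1997, Proposition 21; see also James, 2013), but the mixing destroys complete randomness. The normalized generalized gamma process (Lijoi et al., 2007) and the normalized beta prime process (Ayed et al., 2019) share the Pitman–Yor power law asymptotically. Pitman (2003) gives the structural distribution of a normalized CRM in terms of $\rho$, in a form equivalent to (2). He also notes that different random discrete distributions can share a structural distribution. Theorem 1 inverts his formula.

Factorizations of the exponential law are studied by Bertoin and Yor (2001) and Patie (2011). Obtaining factorizations from Lévy–Khintchine formulas for logarithms is a familiar device (see Hirsch and Yor, 2013), and signed Lévy measures are treated by Lindner et al. (2018). We apply these ideas to a variable whose Mellin transform is not explicit.

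## 4 Limits of the Match

### 4.1 Normalized models

We first show that Corollary 2 has no analogue for the law of $K(N)$ or for second moments.

**Theorem 4.**
**Summary:** For $\alpha\in(0,1)$ and $\theta>0$, no normalized ordinary CRM has the Pitman–Yor law of $K(N)$ for all $N$. None has the Pitman–Yor means and covariances of $(K_j(N))_j$ for all $N$.
**Detailed:** Let $0<\alpha<1$ and $\theta>0$, and sample from a normalized ordinary CRM.

(a) If $K(N)/N^\alpha$ converges in distribution to $S_{\alpha,\theta}$, then
$$\lim_{N\to\infty}\frac{\mathbb P(K(N)=1)}{\mathbb P_{\rm PYP}(K(N)=1)}=\frac{\mu(2\theta+\alpha)}{\mu(\theta)\,\mu(\theta+\alpha)}>1.$$

(b) Let $Z_N=\sum_{N/3\le j<N/2}K_j(N)K_{N-j}(N)$. If every $\Phi_j(N)$ equals its value under PYP$(\alpha,\theta)$, then
$$\frac{\mathbb E Z_N}{\mathbb E_{\rm PYP}Z_N}=O(N^{-\theta}).$$

### 4.2 Count models

The beta-negative binomial process is not normalized. It attaches a count to each atom, and the sample size is the sum of the counts. More generally, take any CRM without fixed atoms and mark its atoms independently with counts, of which finitely many are positive. The numbers of clusters of sizes $1,2,\ldots$ are then independent Poisson variables, say with means $\lambda_1,\lambda_2,\ldots$. Given that there are $N$ observations, their law is
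$$Q_{N,\lambda}(\mathbf k)\propto\prod_j\frac{\lambda_j^{k_j}}{k_j!},\qquad \sum_jjk_j=N. \tag{7}$$
This covers the 3BNBP without fixed atoms, for every choice of its parameters. Zhou et al. (2017, Section 2.4) study models of the form (7), and remark that it is unclear whether the PYP can be related to Poisson counts. We determine how close the two can be.

**Theorem 5.**
**Summary:** Conditioned on its sample size, every count model of the form (7) is asymptotically singular to a PYP with $\alpha,\theta>0$. The best possible overlap has order $N^{-\alpha/2}\sqrt{\log N}$.
**Detailed:** Let $0<\alpha<1$ and $\theta>0$. There are constants $0<c<c'<\infty$, depending only on $\alpha$ and $\theta$, such that for all large $N$,
$$c\,\frac{\sqrt{\log N}}{N^{\alpha/2}}\;\le\;1-\inf_\lambda d_{\rm TV}(P_N,Q_{N,\lambda})\;\le\;c'\,\frac{\sqrt{\log N}}{N^{\alpha/2}}.$$
The infimum is over all nonnegative $\lambda$ for which (7) is defined, so $\lambda$ may depend on $N$.

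The obstruction is already visible in the two smallest cluster sizes. Under the PYP, the pair $(K_1,K_2)$ is spread along a line through the origin. Under (7), it stays near a parabola, and the two laws can overlap only where these curves cross. Theorems 4 and 5 are proved in Appendix B.

## 5 Conclusions

For the parameters of Corollary 2, expected cluster counts cannot distinguish the Pitman–Yor process from a suitable normalized CRM at any sample size. Second moments and the law of the number of clusters can always distinguish them.

Our existence result is partial. The constants $\alpha_0$ and $\theta_0(\alpha)$ come from a compactness argument, and we have no closed form for $R$. We do not know whether Corollary 2 holds for all $0<\alpha<1$ and $\theta>0$. Proposition 3 concerns a different target and does not rule this out.

## Appendix A: Proofs for Section 3

### A.1 Three lemmas

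For $0<\delta<1/4$ and $\eta>0$, let $\mathcal Q(\delta,\eta)$ be the set of functions $q$ that are holomorphic on the strip $|\operatorname{Im}w|<\pi/2+\delta$, are real on $\mathbb R$, and satisfy $q(0)=0$ and $|q'|\le\eta$. This set is convex. By Montel's theorem, it is compact under locally uniform convergence. Its members satisfy $|q(w)|\le\eta|w|$ and $|\operatorname{Im}q(w)|\le\eta|\operatorname{Im}w|$.

Define
$$G_q(z)=\int_{\mathbb R}\exp\{zw-e^w+(z-1)q(w)\}\,dw,\qquad m_q(s)=\frac{G_q(1+s/\alpha)}{\Gamma(1+s)}.$$
Thus $G_0=\Gamma$. We always take $\eta\le\delta/4$. Then $\eta|\operatorname{Re}z-1|\le\frac12\operatorname{Re}z$ on the half-plane $\operatorname{Re}z>\delta/2$, so $G_q$ is holomorphic there. With $W=\log\mathbf e$,
$$G_q(1+s/\alpha)=\mathbb E\exp\{(s/\alpha)(W+q(W))\},\qquad \operatorname{Re}s\ge0. \tag{8}$$

**Lemma 6.** For every $\delta\in(0,1/4)$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For all $q\in\mathcal Q(\delta,\eta)$, the function $G_q$ has no zeros in $\operatorname{Re}z>\delta$, and there $D=\log(G_q/\Gamma)$ satisfies
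$$|D''(z)|\le\varepsilon|z|^{-1},\qquad |D'''(z)|\le\varepsilon|z|^{-2}.$$

**Lemma 7.** Let $1/2<\alpha<1$ and $\delta\in(0,1/4)$, with $\delta\le2-1/\alpha$. Take $\eta$ from Lemma 6 with $\varepsilon=\delta/12$. For each $q\in\mathcal Q(\delta,\eta)$ there is a positive random variable $R_q$ such that
$$\mathbb E R_q^s=\Gamma(1+s)\,\frac{m_q(\alpha)}{m_q(\alpha+s)},\qquad s\in i\mathbb R. \tag{9}$$
If $\alpha\ge3/4$, then $R_q\overset d=\mathbf e^{1/4}R'$ for a positive variable $R'$ independent of $\mathbf e$.

**Lemma 8.** Let $1/2<\alpha<1$, $\delta\in(0,1/4)$ and $\eta>0$. Let $\psi$ be the exponent of the Lévy measure $c\,x^{-1-\alpha}\mathbb P(XZ>x)\,dx$, where $c>0$, and $Z$ takes values in $(0,\infty]$ and is independent of $X$. The function
$$\hat q(w)=\alpha\log\psi^{-1}(e^w)-\alpha\log\psi^{-1}(1)-w,\qquad w\in\mathbb R, \tag{10}$$
extends to a member of $\mathcal Q(\delta,\eta)$ in each of the following cases.

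- (a) $X\overset d=\mathbf e^{1/4}$, $\delta=1/25$, and $\alpha$ exceeds a threshold in $[0.9,1)$ that depends only on $\eta$.
- (b) $1/X\sim\mathrm{Gamma}(\theta,1)$, $\pi/2+3\delta<\alpha\pi$, and $\theta$ is below a positive threshold that depends only on $\alpha,\delta,\eta$.

We deduce the theorem first and then prove the lemmas.

### A.2 Proof of Theorem 1

In case (a), set $\delta=1/25$. In case (b), choose $\delta\in(0,1/4)$ with $\delta\le2-1/\alpha$ and $\pi/2+3\delta<\alpha\pi$. Take $\eta$ from Lemma 6 with $\varepsilon=\delta/12$, and write $\mathcal Q=\mathcal Q(\delta,\eta)$. In case (a), $\eta$ is an absolute constant. Choose $\alpha_0$ and $\theta_0(\alpha)$ to meet the thresholds of Lemma 8. The hypotheses of Lemma 7 hold in both cases.

**The map.** Given $q\in\mathcal Q$, take $R_q$ independent of $V$ and set
$$\rho_q(dx)=\frac{C}{m_q(\alpha)}\,x^{-1-\alpha}\,\mathbb P(R_q>xV)\,dx,$$
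with $C$ as in (6). This is the Lévy measure of an ordinary CRM. Let $\psi_q$ be its exponent, and define $\hat q$ from $\psi_q$ by (10). Lemma 8 applies with $Z=R'/V$ in case (a), and with $X=1/V$ and $Z=R_q$ in case (b). Hence $q\mapsto\hat q$ maps $\mathcal Q$ into itself.

**Continuity.** Suppose $q_n\to q$ in $\mathcal Q$. By dominated convergence, $m_{q_n}\to m_q$ pointwise on the line $\operatorname{Re}s=\alpha$, where $m_q$ does not vanish. By (9), $R_{q_n}\to R_q$ in distribution. Now
$$\psi_q(u)=\frac{C}{m_q(\alpha)}\,\mathbb E\int_0^{R_q/V}(1-e^{-ux})x^{-1-\alpha}\,dx,$$
and the inner integral is a bounded continuous function of its upper limit in $(0,\infty]$. Thus $\psi_{q_n}\to\psi_q$ pointwise. These functions are increasing homeomorphisms of $(0,\infty)$, so their inverses converge too, and $\hat q_n\to\hat q$ on $\mathbb R$. Compactness and the identity theorem give convergence in $\mathcal Q$.

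By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Fix $q$ with $\hat q=q$.

**The fixed point solves the problem.** Let $T$ be the total mass under $\rho_q$, and put $b=\psi_q^{-1}(1)$ and $T'=bT$. By (3) and (10),
$$\alpha\log(\mathbf e/T')\overset d=W+q(W).$$
By (8), it follows that $\mathbb E\,T'^{-s}=m_q(s)$ for $\operatorname{Re}s\ge0$.

Let $T^*$ be independent of $(R_q,V)$, with law $t^{-\alpha}\,\mathbb P(T'\in dt)/m_q(\alpha)$. Equation (9) gives $\mathbb E(R_q/T^*)^s=\Gamma(1+s)$ for $s\in i\mathbb R$. Hence $R_q/T^*$ is standard exponential. The image of $\rho_q(dx)\,\mathbb P(T'\in dt)$ under $(x,t)\mapsto x/t$ therefore has density
$$\frac{C}{m_q(\alpha)}\,y^{-1-\alpha}\,\mathbb E\big[T'^{-\alpha}\mathbf 1\{R_q>yT'V\}\big]=C\,y^{-1-\alpha}\,\mathbb P(R_q/T^*>yV)=C\,y^{-1-\alpha}\,\mathbb E e^{-yV},$$
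where $T'$, $R_q$ and $V$ are taken independent. This image is $\beta_{\alpha,V}$.

Since $x/T=b\,x/T'$, equation (2) shows that the odds intensity of the normalized CRM is the image of $\beta_{\alpha,V}$ under $y\mapsto by$. By (1) and the choice of $C$,
$$\int\frac{by}{1+by}\,\beta_{\alpha,V}(dy)=1=\int\frac{y}{1+y}\,\beta_{\alpha,V}(dy).$$
The left side is strictly increasing in $b$, so $b=1$. ∎

### A.3 Proof of Lemma 6

Suppose that the lemma fails. Then there are $\eta_n\to0$, $q_n\in\mathcal Q(\delta,\eta_n)$, and points $z_n$ with $\operatorname{Re}z_n>\delta$ at which $G_{q_n}$ vanishes or one of the two inequalities fails. (The derivatives of $D$ are defined wherever $G_{q_n}\ne0$.) By dominated convergence, $G_{q_n}\to\Gamma$ locally uniformly on $\operatorname{Re}z>\delta/2$. Hence $|z_n|\to\infty$.

We drop the index and write $z=re^{i\varphi}$ with $|\varphi|<\pi/2$. Passing to a subsequence, we may assume that $\varphi$ converges. We will show that $G_q(z)\ne0$ eventually and that
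$$z\,(\log G_q)''(z)\to1,\qquad z^2(\log G_q)'''(z)\to-1. \tag{11}$$
The same limits hold for $\Gamma=G_0$, so this gives a contradiction.

Substitute $w=\log z+v$, and set
$$f(v)=e^v-1-v,\qquad p(v)=q(\log z+v)-q(\log z),\qquad F=f-(1-1/z)\,p.$$
The integrand of $G_q(z)$ becomes a nonzero constant times $e^{-zF(v)}$. Each derivative of $G_q$ inserts a factor $w+q(w)$, which differs from $Y(v)=v+p(v)$ by a constant. So, once $G_q(z)\neq0$ is known, the derivatives in (11) are the second and third cumulants of $Y$ under the normalized complex weight $e^{-zF(v)}dv$.

**The contour.** For a small fixed $d\in(0,\delta)$, move the contour to
$$v(x)=x+iy(x),\qquad y(x)=-d\sin\varphi\,\tanh x,\qquad x\in\mathbb R.$$
The region swept out lies in the domain of $q$. At its right end $|\operatorname{Im}w|\le|\varphi|<\pi/2$, so the integrand decays doubly exponentially. At its left end the integrand is $O(e^{\operatorname{Re}z\operatorname{Re}w/2})$, because $\operatorname{Im}q$ is bounded. This justifies the move.

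On the new contour,
$$\begin{aligned}\operatorname{Re}(e^{i\varphi}f(v))&=\cos\varphi\,(e^x\cos y-1-x)-\sin\varphi\,(e^x\sin y-y)\\&\ge\cos\varphi\,\big(f(x)-\tfrac12e^xy^2\big)+d\sin^2\!\varphi\,(e^x-1)\tanh x-\tfrac16|\sin\varphi|\,e^x|y|^3.\end{aligned}$$
The function $e^x\tanh^2x$ is bounded by constant multiples of both $f(x)$ and $|e^x-1|$. Hence, for $d$ small enough,
$$\operatorname{Re}(e^{i\varphi}f(v))\ge\tfrac12\cos\varphi\,f(x)+\tfrac d2\sin^2\!\varphi\,(e^x-1)\tanh x. \tag{12}$$

**The outer part.** Fix $x_0>0$. For $|x|\ge x_0$, inequality (12) gives $\operatorname{Re}(zf(v))\ge2c\,(r+|x|\operatorname{Re}z)$, where $c=c(x_0,d)>0$. Also $|p(v)|\le2\eta|x|$ and $|\operatorname{Im}p(v)|\le2\pi\eta$. Since $|\operatorname{Re}z-1|\le\operatorname{Re}z/\delta$,
$$|\operatorname{Re}((z-1)p(v))|\le(2\eta/\delta)\,|x|\operatorname{Re}z+2\pi\eta r.$$
As $\eta\to0$, eventually $|e^{-zF(v)}|\le e^{-c(r+\delta|x|)}$ for $|x|\ge x_0$. This part of the contour contributes $O(e^{-cr})$ to the integrals of $1$, $Y$, $Y^2$ and $Y^3$.

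**The central part.** On $|v|\le\delta$ we have $F\to f$ and $Y(v)\to v$ uniformly. So $F$ has a critical point $v_*\to0$, with $F(v_*)\to0$. The equation $F(v)-F(v_*)=t^2/2$ defines a conformal coordinate $t$ on a fixed neighborhood of $0$. It converges uniformly to the corresponding coordinate for $f$, whose inverse is $v=t-t^2/6+\cdots$. Choose a fixed disc in the $t$-plane on which the inverse maps converge uniformly. Then choose $x_0$ so small that the arc $|x|\le x_0$ is mapped into the concentric disc of half the radius.

By (12), the endpoints $t_\pm$ of the image arc eventually satisfy $\operatorname{Re}(e^{i\varphi}t_\pm^2)\ge c'>0$. They lie in opposite components of the set $\{\operatorname{Re}(e^{i\varphi}t^2)>0\}$. Indeed, by (12) the limiting arc stays in the limiting set for $x\ne0$, and it crosses $0$ with nonzero velocity. We may therefore replace the image arc by a segment of the line $e^{-i\varphi/2}\mathbb R$ and two circular arcs, on which $|e^{-zt^2/2}|\le e^{-c'r/2}$. For functions $B(t)=\sum B_kt^k$ that are uniformly bounded on the disc, Taylor's formula now gives
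$$\int B(t)e^{-zt^2/2}\,dt=\pm\sqrt{2\pi/z}\,\big(B_0+B_2z^{-1}+3B_4z^{-2}+O(r^{-3})\big),$$
with a sign that does not depend on $B$. The omitted factor $e^{-zF(v_*)}$ has modulus $e^{o(r)}$, so the outer part is absorbed by the error term.

Write $Y-Y(v_*)=a_1t+a_2t^2+\cdots$ and $dv/dt=b_0(1+b_1t+\cdots)$. Then $a_1\to1$, $a_2\to-1/6$ and $b_0\to1$. In particular the total weight is nonzero, so $G_q(z)\ne0$. The first three moments of $Y-Y(v_*)$ are
$$\frac{a_2+a_1b_1}{z}+O(r^{-2}),\qquad\frac{a_1^2}{z}+O(r^{-2}),\qquad\frac{9a_1^2a_2+3a_1^3b_1}{z^2}+O(r^{-3}).$$
The second and third cumulants are therefore $a_1^2/z+O(r^{-2})$ and $6a_1^2a_2/z^2+O(r^{-3})$. This proves (11). ∎

### A.4 Proof of Lemma 7

If $\operatorname{Re}s>-1$, then $\operatorname{Re}(2+s/\alpha)>\delta$. On this half-plane, the logarithm of the right side of (9) is
$$\Lambda(s)=\log\frac{\Gamma(1+s)\,\Gamma(1+\alpha+s)}{\Gamma(2+s/\alpha)}-D(2+s/\alpha)+\text{const},\qquad\Lambda(0)=0.$$
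Recall that $(\log\Gamma)''(z)=\int_0^\infty xe^{-zx}(1-e^{-x})^{-1}dx$. The second derivative of the first term of $\Lambda$ is therefore $\int_0^\infty xe^{-sx}n_0(x)\,dx$, where
$$n_0(x)=(1+e^{-\alpha x})\Big(\frac1{e^x-1}-\frac1{e^{2\alpha x}-1}\Big)\ge\Big(1-\frac1{2\alpha}\Big)\frac1{e^x-1}.$$
The inequality uses $e^{2\alpha x}-1\ge2\alpha(e^x-1)$.

Next let $H(s)=\alpha^{-3}D'''(2+s/\alpha)$. By Lemma 6,
$$|H(s)|\le\varepsilon\alpha^{-1}|2\alpha+s|^{-2}\le2\varepsilon|1+s|^{-2},\qquad\operatorname{Re}s>-1.$$
Hence $H$ is the Laplace transform of the real function
$$\chi(x)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}e^{sx}H(s)\,ds,\qquad x>0,$$
where $\sigma>-1$ is arbitrary. The bound on $H$ gives $|\chi(x)|\le\varepsilon e^{\sigma x}/(1+\sigma)$. Taking $\sigma=-1+1/x$, we obtain
$$|\chi(x)|\le e\varepsilon\,xe^{-x}\le \frac{e\varepsilon\,x^2}{e^x-1}.$$

Set $n(x)=n_0(x)+\chi(x)/x^2$. Since $e\varepsilon<\delta/4$ and $1-1/(2\alpha)\ge\delta/2$,
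$$0<\Big(1-\frac1{2\alpha}-\frac\delta4\Big)\frac1{e^x-1}\le n(x)\le\frac3{e^x-1}. \tag{13}$$
We have shown that $\Lambda'''(s)=-\int_0^\infty x^2e^{-sx}n(x)\,dx$. Lemma 6 also gives $\Lambda''(s)\to0$ as $s\to+\infty$. Integrating three times,
$$\Lambda(s)=\Lambda'(0)s+\int_0^\infty(e^{-sx}-1+sx)\,\frac{n(x)}x\,dx,$$
with $\Lambda'(0)$ real. This is a Lévy–Khintchine formula, and we let $\log R_q$ have the corresponding infinitely divisible law.

The function $\log\mathbb E\,\mathbf e^{s/4}=\log\Gamma(1+s/4)$ has a representation of the same form, with $1/(e^{4x}-1)$ in place of $n(x)$. If $\alpha\ge3/4$, then (13) gives $n(x)\ge1/(4(e^x-1))\ge1/(e^{4x}-1)$. The difference of the two exponents is then a Lévy–Khintchine exponent, and it defines $\log R'$. ∎

### A.5 Proof of Lemma 8

Set $\omega=\pi/10$ in case (a), and $\omega=(\pi/2+3\delta)/\alpha-\pi/2$ in case (b). In both cases $0<\omega<\pi/2$ and $\alpha(\pi/2+\omega)\ge\pi/2+3\delta$.

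**A sector estimate.** We claim that $\psi$ extends holomorphically to $|\arg u|<\pi/2+\omega$ and satisfies there
$$|u\psi'(u)-\alpha\psi(u)|\le\kappa\,\psi(|u|). \tag{14}$$
Here $\kappa$ is an absolute constant times $1-\alpha$ in case (a). In case (b), where we may assume $\theta\le1$, it is $4e\theta/\cos\omega$.

First take $c=Z=1$, and call the exponent $\psi_*$. The function $h(x)=\mathbb P(X>x)$ equals $e^{-x^4}$ in case (a), and $\Gamma(\theta)^{-1}\int_0^{1/x}t^{\theta-1}e^{-t}dt$ in case (b). It is holomorphic and bounded on $|\arg x|\le\omega$, $x\neq0$. We continue $\psi_*$ by integrating along a ray of this sector on which $\operatorname{Re}(ux)>0$. By Cauchy's theorem, the choice of ray does not matter. On such a ray $|1-e^{-ux}|\le\min(2,|ux|)$, so $|\psi_*(u)|=O(|u|^\alpha)$ throughout the sector. Integration by parts gives
$$u\psi_*'(u)-\alpha\psi_*(u)=-\int(1-e^{-ux})\,x^{-\alpha}h'(x)\,dx. \tag{15}$$
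Write $r=|u|$ and $t=|x|$.

In case (a), $|h'(x)|\le4t^3e^{-t^4\cos(2\pi/5)}$. The modulus of (15) is thus at most an absolute constant times $\min(1,r)$. On the other hand,
$$\psi_*(r)\ge e^{-1}\int_0^1\tfrac12\min(1,rt)\,t^{-1-\alpha}\,dt\ge\frac{\min(1,r)}{2e(1-\alpha)}.$$
This proves (14) for $\psi_*$.

In case (b), $h(t)\ge e^{-1}\min(1,t^{-\theta})/\Gamma(1+\theta)$. Therefore
$$|xh'(x)|\le\frac{t^{-\theta}e^{-(\cos\omega)/t}}{\Gamma(\theta)}\le\frac{\min(1,t^{-\theta})}{\Gamma(\theta)\cos\omega}\le\frac{e\theta}{\cos\omega}\,h(t).$$
Since $\min(2,rt)\le4(1-e^{-rt})$, inequality (14) again follows for $\psi_*$.

For general $c$ and $Z$ we have $\psi(u)=c\,\mathbb E[Z^{-\alpha}\psi_*(uZ)]$, where the term in brackets is read as $\Gamma(1-\alpha)u^\alpha/\alpha$ when $Z=\infty$. These terms are $O(|u|^\alpha)$ uniformly in $Z$, and each satisfies (14). Their average is thus holomorphic and satisfies (14).

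**Inversion.** Choose the thresholds so that $\kappa\le\min(\delta,\eta)/16$. By (14), the derivative of $e^{-i\alpha\varphi}\psi(re^{i\varphi})$ in $\varphi$ has modulus at most $\kappa\psi(r)$. Hence $|\psi(u)|\ge(1-\pi\kappa)\psi(|u|)\ge\psi(|u|)/2$ on the sector. It follows that $\ell(\zeta)=\log\psi(e^{\zeta/\alpha})$ is holomorphic on $|\operatorname{Im}\zeta|<\pi/2+3\delta$ and real on $\mathbb R$, with $|\ell'-1|\le2\kappa/\alpha\le4\kappa$.

Let $|\operatorname{Im}w|<\pi/2+\delta$. The map $\zeta\mapsto\zeta-\ell(\zeta)+w$ is a contraction of the closed strip $|\operatorname{Im}\zeta|\le\pi/2+2\delta$ into itself, because $|\operatorname{Im}(\zeta-\ell(\zeta))|\le4\pi\kappa\le\delta$. Its fixed point $g(w)$ is holomorphic in $w$, is real for real $w$, and solves $\ell(g(w))=w$. Thus $|g'-1|\le8\kappa\le\eta$. On $\mathbb R$ we have $g(w)=\alpha\log\psi^{-1}(e^w)$, so $g(w)-g(0)-w$ is the required extension. ∎

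### A.6 Proof of Proposition 3

For any ordinary CRM, let $t_0$ be a median of $T$. Equation (2) gives
$$\bar\rho(t_0y)\le2\bar\beta(y),\qquad y>0. \tag{16}$$
Suppose that $\beta(dy)=Cy^{-1-\alpha}e^{-y}dy$. Then $\bar\rho(x)=O(x^{-\alpha})$ on $(0,\infty)$, and hence $\psi(u)\le c\,u^\alpha$ for all $u>0$. By (3),
$$\mathbb ET^{-s}\ge c^{-s/\alpha}\,\frac{\Gamma(1+s/\alpha)}{\Gamma(1+s)},\qquad s>0.$$
Choose $x_0>0$ with $\bar\rho(x_0)>0$. For $s>\alpha$, equation (2) gives
$$C\,\Gamma(s-\alpha)=\mathbb ET^{-s}\int x^s\rho(dx)\ge\bar\rho(x_0)\,x_0^s\,c^{-s/\alpha}\,\frac{\Gamma(1+s/\alpha)}{\Gamma(1+s)}.$$
Take logarithms, divide by $s\log s$, and let $s\to\infty$. We obtain $1\ge1/\alpha-1$, that is, $\alpha\ge1/2$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4

Write $a=\theta+\alpha$. We use the standard Poisson embedding, in which atom $k$ emits observations at rate $x_k$. The first $N$ observations form a sample from the normalized CRM.

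**Part (a).** The number of atoms seen by time $u$ is a Poisson counting process with mean $\psi(u)\to\infty$. It is therefore almost surely asymptotic to $\psi(u)$. The $N$th observation arrives at a time asymptotic to $N/T$. Since $\psi$ is increasing and concave with $\psi(0)=0$, we get $K(N)\sim\psi(N/T)$ almost surely.

The hypothesis thus says that $\psi(N/T)/N^\alpha\to S_{\alpha,\theta}$ in distribution. If $t_0$ is a median of $T$, then $\psi(N/t_0)/N^\alpha$ is a median of the left side, so it converges to the unique median of $S_{\alpha,\theta}$. By monotonicity, $\psi(u)/u^\alpha$ has a finite positive limit. Rescaling the weights does not change the normalized CRM, so we may take this limit to be $1$. Then $T^{-\alpha}\overset d=S_{\alpha,\theta}$, and $T$ has density $t^{-\theta}f_\alpha(t)/\mu(\theta)$.

Since $f_\alpha(t)\sim\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$,
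$$\mathbb P(T>t)\sim c_1t^{-a},\qquad c_1=\frac{\alpha}{a\,\Gamma(1-\alpha)\,\mu(\theta)}.$$
If an infinitely divisible law on $[0,\infty)$ has a regularly varying tail, then the tail of its Lévy measure is asymptotically equivalent to it (Embrechts et al., 1979). So $\bar\rho(t)\sim c_1t^{-a}$. Near zero, $\bar\rho(x)\le2\psi(1/x)=O(x^{-\alpha})$. Hence $x^a\bar\rho(x)$ is bounded on $(0,\infty)$, and dominated convergence in (2) gives
$$y^a\bar\beta(y)\to c_1\,\mathbb ET^{-a}=c_1\,\frac{\mu(2\theta+\alpha)}{\mu(\theta)},\qquad y\to\infty.$$
For the PYP, (4) gives the limit $C_{\alpha,\theta}/a=c_1\,\mu(\theta+\alpha)$ instead.

In either model,
$$\mathbb P(K(N)=1)=\int_0^\infty\bar\beta(y)\,d\Big(\frac y{1+y}\Big)^N.$$
Any bounded range of $y$ contributes an exponentially small amount, while the PYP value has order $N^{-a}$. The ratio of the two probabilities therefore converges to the ratio of the two tail constants, which is the stated limit. That limit exceeds $1$ because $\mu$ is strictly log-convex and $\mu(0)=1$.

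**Part (b).** Now $\beta$ is given by (4). By (16), there is $c$ such that $\bar\rho(x)\le c\min(x^{-\alpha},x^{-a})$ for all $x>0$.

We first check that $T$ has all negative moments. For $\alpha<s<a$, equation (2) gives $\mathbb ET^{-s}\int x^s\rho(dx)=\int y^s\beta(dy)<\infty$. Hence $\mathbb ET^{-\alpha}<\infty$. There is $c_2>0$ such that, for $y\le1$ and $\epsilon>0$,
$$c_2\,y^{-\alpha}\le\bar\beta(y)\le\bar\rho(\epsilon y)+c\,y^{-\alpha}\,\mathbb E[T^{-\alpha};T<\epsilon].$$
Taking $\epsilon$ small shows that $x^\alpha\bar\rho(x)$ is bounded away from zero for small $x$. So $\psi(u)/u^\alpha$ is bounded away from zero for large $u$. By (3), $\mathbb ET^{-s}<\infty$ for all $s>0$.

The variable $Z_N$ is an indicator. When it equals one, two atoms have each emitted $n=\lceil N/3\rceil$ observations before any of the remaining atoms has emitted one. By the bivariate Mecke formula,
$$\mathbb EZ_N\le\mathbb E\iint\min_{i=1,2}\Big(\frac{x_i}{x_i+T}\Big)^n\rho(dx_1)\rho(dx_2)\le\mathbb E\Big[\Big(\int\Big(\frac x{x+T}\Big)^{n/2}\rho(dx)\Big)^2\Big].$$
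For $n/2>a$, the inner integral on the right equals
$$\int_0^\infty\bar\rho(Ty)\,d\Big(\frac y{1+y}\Big)^{n/2}\le c\,T^{-a}\,\frac{\Gamma(1+a)\,\Gamma(n/2-a)}{\Gamma(n/2)}.$$
Thus $\mathbb EZ_N=O(N^{-2\theta-2\alpha})$. For the PYP, (5) gives
$$\mathbb E_{\rm PYP}Z_N=2v_{N,2}\sum_{N/3\le j<N/2}w_jw_{N-j}\asymp N^{-\theta-2\alpha}.$$
The ratio is $O(N^{-\theta})$. ∎

### B.2 Proof of Theorem 5

Write $P=P_N$, $Q=Q_{N,\lambda}$ and $L=\log N$. We estimate the overlap $1-d_{\rm TV}(P,Q)=\sum_{\mathbf k}\min(P(\mathbf k),Q(\mathbf k))$. All constants depend only on $\alpha$ and $\theta$.

**Upper bound.** For $0<\alpha<1$ and $\theta>0$, Dolera and Favaro (2020) show that under the PYP,
$$\sup_x\big|\mathbb P(K(N)/N^\alpha\le x)-\mathbb P(S_{\alpha,\theta}\le x)\big|=O(N^{-\alpha}). \tag{17}$$
Both $S_{\alpha,\theta}$ and its square root have bounded densities, since $f_\alpha(t)=O(t^{-1-\alpha})$ and $f_\alpha$ vanishes faster than any power at zero.

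Let $\mathcal T$ be the set of $\mathbf k$ with $k\ge L^2$ and $|k_j-w_jk|\le A\sqrt{kL}$ for $j=1,2$. In (5), $v_{N,k}$ is at most a fixed power of $N$. The remaining factor is a multinomial probability for $k$ independent draws from $(w_j)$. For a large enough constant $A$, Hoeffding's inequality and (17) therefore give
$$P(\mathcal T^c)\le O(L^2N^{-\alpha})+\sum_{k\le N}4v_{N,k}\,e^{-2A^2L}=O(L^2N^{-\alpha}).$$
If $\lambda_1\lambda_2=0$, then $Q(\mathcal T)=0$ for large $N$, and we are done.

Otherwise, put $k_*=\lambda_1^2w_2/(\lambda_2w_1^2)$ and $\Delta=(-2,1,0,0,\ldots)$. Adding $\Delta$ merges two singletons, and
$$Q(\mathbf k+\Delta)=\frac{\lambda_2}{\lambda_1^2}\,\frac{k_1(k_1-1)}{k_2+1}\,Q(\mathbf k).$$
Let $\mathbf k\in\mathcal T$ and $d=\lceil\sqrt{kL}\rceil$. For large $N$, all the vectors $\mathbf k+i\Delta$ with $|i|\le d$ are nonnegative. At each of them, the multiplier above equals $(k/k_*)\exp\{O(\sqrt{L/k})\}$, uniformly in $\lambda$. Hence there is a constant $B$ such that
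$$\pm\log(k/k_*)\ge B\sqrt{L/k}\quad\text{implies}\quad Q(\mathbf k\pm d\Delta)\ge N^2\,Q(\mathbf k).$$
Each of the maps $\mathbf k\mapsto\mathbf k\pm d\Delta$ is injective for fixed $k$, and so is at most $N$-to-one. The part of $\mathcal T$ where $|\log(k/k_*)|\ge B\sqrt{L/k}$ thus has $Q$-probability at most $2/N$.

On the rest of $\mathcal T$ we have $|\sqrt k-\sqrt{k_*}|\le B\sqrt L$ for large $N$. This confines $\sqrt{k/N^\alpha}$ to an interval of length $2B\sqrt L\,N^{-\alpha/2}$. By (17), that event has $P$-probability $O(\sqrt L\,N^{-\alpha/2})$. Adding the three contributions proves the upper bound.

**Lower bound.** Let $t=N^\alpha$ and $\lambda_j=tw_j$. By (5) and (7), $P$ and $Q$ have the same conditional law given $k$. Their overlap thus equals the overlap of the two laws of $k$.

Let $p_k$ be the probability that $k$ independent draws from $(w_j)$ sum to $N$, and let $\pi_t$ be the Poisson mass function with mean $t$. Then
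$$P(k)=v_{N,k}\,p_k,\qquad Q(k)=\frac{\pi_t(k)\,p_k}{\sum_l\pi_t(l)\,p_l}.$$
The local limit theorem for lattice variables attracted to a stable law (Gnedenko and Kolmogorov, 1954, §50) states that $k^{1/\alpha}p_k-f_\alpha(Nk^{-1/\alpha})\to0$ as $k\to\infty$, uniformly in $N$. Since $f_\alpha$ is positive and continuous on $(0,\infty)$, we have $p_k\asymp1/N$ for $t/2\le k\le2t$. The Poisson mass outside this range is exponentially small in $t$. Within the range, therefore, $P(k)\asymp1/t$ and $Q(k)\asymp\pi_t(k)$.

By Stirling's formula, $\pi_t(k)$ is at least a constant multiple of $1/t$ whenever $|k-t|\le\sqrt{t\log t}$. Summing over these $k$ shows that the overlap is at least a constant multiple of $\sqrt{(\log t)/t}\asymp N^{-\alpha/2}\sqrt{\log N}$. ∎
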